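# A short convergence proof for the semismooth Newton-CG method in matrix spectral norm approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Liu, Sun and Toh solve matrix spectral norm approximation problems by a dual proximal point algorithm, with a semismooth Newton-CG method for the inner problems. Their main theorem states that if primal constraint nondegeneracy holds at an accumulation point of the inner iterates, then the whole sequence converges to that point with order $1+\tau$. Here $\tau\in(0,1]$ is the exponent in the residual test of the conjugate gradient solver, which we take, as usual, to start from zero. We give a short, self-contained proof. It uses no theory of spectral operators and no formula for the projection onto the nuclear norm ball or for its generalized Jacobian. Strong semismoothness and the nonsingularity of the Newton systems both follow from one observation: any point near a given one is a small rotation of the endpoint of a short segment on which the projection is affine.

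**Keywords** Spectral norm approximation · Metric projection · Constraint nondegeneracy · Semismooth Newton-CG method

**Mathematics Subject Classification** 90C25 · 49J52 · 65K05

## 1 Introduction

Let $A_0,A_1,\dots,A_p\in\Re^{m\times n}$ with $m\le n$. Put $\mathcal A^*y:=\sum_{i=1}^p y_iA_i$, and let $\mathcal A$ be the adjoint of this map for the trace inner product. Given $B\in\Re^{(n_1+n_2)\times p}$ and $b\in\Re^{n_1+n_2}$, the matrix spectral norm approximation problem is

$$\min_{y\in\Re^p}\big\{\|A_0-\mathcal A^*y\|_2 \;\big|\; By-b\in\{0\}^{n_1}\times\Re^{n_2}_+\big\}.\tag{1}$$

Its special cases include Chebyshev polynomials of matrices and fastest mixing Markov chains.

Chen, Liu, Sun and Toh [2] apply the proximal point algorithm to the dual of (1). Write $\mathcal B$ for the unit ball of the nuclear norm, $\mathcal Q^*:=\Re^{n_1}\times\Re^{n_2}_+$ and $\mathcal C:=\mathcal B\times\mathcal Q^*$. At an outer iterate $(Z^k,w^k)$ with parameter $\lambda>0$, the subproblem is

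$$\min_{(Z,w)\in\mathcal C}\Big\{-\langle A_0,Z\rangle-\langle b,w\rangle+\frac{\|Z-Z^k\|^2+\|w-w^k\|^2}{2\lambda}\;\Big|\;\mathcal AZ+B^Tw=0\Big\}.\tag{2}$$

The dual of (2) is unconstrained and is solved by a semismooth Newton-CG method. The main theorem [2, Theorem 4.2] says that if constraint nondegeneracy holds at the primal point associated with an accumulation point, then this method converges with order $1+\tau$. It is restated in full as Theorem 4.2 below.

The proof in [2] has three ingredients.

1. The derivative and the strong G-semismoothness of the projection $\Pi_{\mathcal B}$ are taken from Ding's theory of spectral operators [5]. That theory, developed further in [6,7], extends the work of Sun and Sun [18] on the semidefinite cone.
2. The B-subdifferential of $\Pi_{\mathcal B}$ is described through limits of divided differences of singular values. It is then compared, case by case, with a formula for the tangent cone of $\mathcal B$ [2, Propositions 4.1–4.3 and Appendix].
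3. For the iteration itself, the reader is referred to the analysis of Zhao, Sun and Toh [20].

There are also more abstract results on the first two ingredients. Semialgebraicity gives semismoothness of some positive order [1]. This does not suffice for the rate $1+\tau$, and for projections onto spectrahedra the order can be arbitrarily small [3]. Wang and Tang [19] relate nondegeneracy to nonsingularity for composite problems, in a framework built on $C^2$-cone reducibility and further hypotheses on the proximal mapping.

We replace the first two ingredients by one elementary representation, Proposition 3.1. Strong G-semismoothness then comes from Taylor's formula along a smooth curve, and nonsingularity comes from two linear identities. The argument makes no distinction according to the rank, the multiplicities of the singular values, or the position of the point relative to $\mathcal B$, and it treats $\mathcal B$ and $\mathcal Q^*$ together. We also give the complete analysis of the iteration. No result of [2] or [5–7] is used.

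The tools are classical. The coordinates in Proposition 3.1 are those of the slice theorem for compact groups [9, Chap. 2], although only the inverse function theorem is needed here. Lewis and Sendov [12] used the normal space of an orbit to study subgradients of functions of singular values. Closest in spirit is the geometric derivation of Hessians of $C^2$ spectral functions by Drusvyatskiy and Kempton [8]. The first identity in (8) below is a nonsmooth form of their Lemma 5.2, which they trace to earlier work. The analysis of the iteration follows the standard plan of [11,14,20]. Our contribution is to combine the slice coordinates with polyhedrality, so that both properties of the projection follow without computing its derivative. We know of no earlier proof along these lines.

Section 2 collects the background. Section 3 establishes the properties of the projection, Section 4 proves the convergence theorem, and Section 5 concludes.

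**Notation** We work in the Euclidean space $\mathcal E:=\Re^{m\times n}\times\Re^{n_1+n_2}$. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of a point and the operator norm of a linear map. We write $\Pi$ for the metric projection $\Pi_{\mathcal C}$. The tangent and normal cones are $T_{\mathcal C}$ and $N_{\mathcal C}$, and $\operatorname{lin}T:=T\cap(-T)$. Clarke's generalized Jacobian $\partial\Pi(x)$ is the convex hull of all limits of derivatives $\Pi'(x')$ as $x'\to x$ through points of differentiability.

## 2 Preliminaries

We use the following textbook facts, which hold for every nonempty closed convex set $\mathcal C$ in a Euclidean space (see [16]).

- One has $z=\Pi(x)$ if and only if $z\in\mathcal C$ and $x-z\in N_{\mathcal C}(z)$.
- For $z\in\mathcal C$, one has $(\operatorname{lin}T_{\mathcal C}(z))^\perp=\operatorname{span}N_{\mathcal C}(z)$.
- The map $\Pi$ is nonexpansive and is the gradient of the convex function
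$$\psi(x):=\tfrac12\|x\|^2-\tfrac12\|x-\Pi(x)\|^2.$$
- The map $\partial\Pi$ has nonempty values and a closed graph. Each $W\in\partial\Pi(x)$ is self-adjoint with $0\preceq W\preceq I$ ([4, Sect. 2.6], [13, Proposition 1]).

The next fact is also standard; the argument goes back to Robinson [15].

**Proposition 2.1** *Let $\mathcal P$ be a nonempty polyhedron in a Euclidean space and let $a$ be a point of that space. Then $\Pi_{\mathcal P}$ is affine on the segment $[a,a']$ for every $a'$ in some neighborhood of $a$.*

*Proof* By the KKT conditions, the graph of $\Pi_{\mathcal P}$ is a finite union of polyhedra, one for each choice of active constraints. Those that miss $(a,\Pi_{\mathcal P}(a))$ are at a positive distance from it. Hence, for $a'$ near $a$, the point $(a',\Pi_{\mathcal P}(a'))$ lies in one that contains $(a,\Pi_{\mathcal P}(a))$. The segment between these two points then lies in the graph. □

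We next describe the symmetry of $\mathcal C$. Let $\mathcal G$ be the group of linear isometries of $\mathcal E$ of the form

$$R(Y,w)=(UYV^T,w),\qquad U,\ V\text{ orthogonal}.$$

Let $\mathcal K$ be the vector space of linear maps of the form

$$K(Y,w)=(S_1Y+YS_2,\,0),\qquad S_1,\ S_2\text{ skew-symmetric}.$$

Then $e^K(Y,w)=(e^{S_1}Ye^{S_2},w)$, so $e^K\in\mathcal G$. We write $\mathcal Kx:=\{Kx\mid K\in\mathcal K\}$.

Let $\mathcal D$ be the subspace of pairs $(Y,w)$ with $Y_{ij}=0$ for $i\ne j$. The set $\mathcal P:=\mathcal C\cap\mathcal D$ is a polyhedron, being the product of an $\ell_1$ ball and $\mathcal Q^*$. We have

$$\Pi(Rx)=R\,\Pi(x)\quad(R\in\mathcal G,\ x\in\mathcal E),\qquad\qquad \Pi=\Pi_{\mathcal P}\ \text{ on }\mathcal D.\tag{3}$$

The first identity holds because $R\mathcal C=\mathcal C$. For the second, note that $\mathcal D$ is the common fixed set of the sign changes $Y_{ij}\mapsto s_is_jY_{ij}$ with $s\in\{\pm1\}^n$. These belong to $\mathcal G$, so the first identity gives $\Pi(\mathcal D)\subseteq\mathcal D$, and the second follows.

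**Proposition 2.2** (Eckart and Young [10]) *If $x,h\in\mathcal E$ and $h\perp\mathcal Kx$, then $Rx,Rh\in\mathcal D$ for some $R\in\mathcal G$.*

*Proof* Let $Y$ and $H$ be the matrix components of $x$ and $h$. The hypothesis says that $HY^T$ and $Y^TH$ are symmetric. Equivalently, the symmetric matrices

$$\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&H\\H^T&0\end{bmatrix}$$

commute. If $Y=H=0$, there is nothing to prove. Otherwise they have a common eigenvector $(u,v)$ with eigenvalues $(\alpha,\beta)\ne(0,0)$:

$$Yv=\alpha u,\quad Y^Tu=\alpha v,\quad Hv=\beta u,\quad H^Tu=\beta v.$$

Then $\alpha\|u\|^2=u^TYv=\alpha\|v\|^2$, and likewise for $\beta$. We may therefore scale so that $\|u\|=\|v\|=1$. In orthonormal bases beginning with $u$ and $v$, both $Y$ and $H$ are block diagonal with a leading $1\times1$ block. The trailing blocks satisfy the same symmetry conditions, and induction on $m$ finishes the proof. □

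## 3 The metric projection near a given point

Throughout this section, $x\in\mathcal E$ is arbitrary but fixed, and $z:=\Pi(x)$. For $x'$ near $x$ we write $z':=\Pi(x')$ and $r:=\|x'-x\|$. The constants in $O(\cdot)$ depend only on $x$.

### 3.1 A local representation

**Proposition 3.1** *For every $x'$ sufficiently close to $x$, there are $K\in\mathcal K$ and $u,v\in\mathcal E$, all of norm $O(r)$, such that*

$$x'=e^K(x+v)\qquad\text{and}\qquad\Pi(x+sv)=z+su\quad(0\le s\le2).\tag{4}$$

*Proof* Let $\mathcal K_1$ be a complement in $\mathcal K$ of the subspace $\{K\mid Kx=0\}$. The smooth map

$$\mathcal K_1\times(\mathcal Kx)^\perp\to\mathcal E,\qquad (K,v)\mapsto e^K(x+v),$$

has the bijective derivative $(K,v)\mapsto Kx+v$ at the origin. By the inverse function theorem, every $x'$ near $x$ equals $e^K(x+v)$ with $v\perp\mathcal Kx$ and $\|K\|+\|v\|=O(r)$.

Proposition 2.2 gives $R\in\mathcal G$ with $Rx,Rv\in\mathcal D$. By (3),

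$$\Pi(x+sv)=R^{-1}\Pi_{\mathcal P}(Rx+sRv).$$

Although $R$ depends on $v$, the point $Rx$ has only finitely many possible values, because its diagonal entries are, up to sign, singular values of the matrix component of $x$. Apply Proposition 2.1 at each of these points. It follows that $s\mapsto\Pi(x+sv)$ is affine on $[0,2]$ once $r$ is below a threshold depending only on $x$. Its slope $u$ satisfies $\|u\|\le\|v\|$, since $\Pi$ is nonexpansive. □

### 3.2 Strong semismoothness

Estimate (5) below is the strong G-semismoothness of $\Pi$. Estimate (6) will be used for the line search.

**Proposition 3.2** *For all $x'$ sufficiently close to $x$ and all $W\in\partial\Pi(x')$,*

$$z'-z=W(x'-x)+O(r^2),\tag{5}$$

$$\psi(x')-\psi(x)=\tfrac12\langle z+z',\,x'-x\rangle+O(r^3).\tag{6}$$

*Proof* With $K,u,v$ as in (4), define

$$\xi(s):=e^{sK}(x+sv),\qquad\zeta(s):=e^{sK}(z+su).$$

By (3) and (4), $\Pi(\xi(s))=\zeta(s)$ on $[0,2]$. As $s$ runs from $0$ to $1$, the curve $\xi$ goes from $x$ to $x'$, and $\zeta$ goes from $z$ to $z'$. Moreover,

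$$\ddot\xi(s)=e^{sK}\big(K^2(x+sv)+2Kv\big)=O(r^2),$$

and in the same way $\ddot\zeta(s)=O(r^2)$. Hence, uniformly for $s\in[0,1]$,

$$\dot\xi(s)=x'-x+O(r^2),\qquad\dot\zeta(s)=z'-z+O(r^2).\tag{7}$$

If $\Pi$ is differentiable at $x'$, the chain rule gives $\dot\zeta(1)=\Pi'(x')\dot\xi(1)$. By (7) and $\|\Pi'(x')\|\le1$, this yields (5) for $W=\Pi'(x')$. The constant is uniform near $x$, so limits and convex combinations give (5) for all $x'$ near $x$ and all $W\in\partial\Pi(x')$.

Finally, $\nabla\psi=\Pi$ and (7) give

$$\begin{aligned}\psi(x')-\psi(x)-\langle z,x'-x\rangle&=\int_0^1\langle\zeta(s)-z,\dot\xi(s)\rangle\,ds\\&=\int_0^1 s\,\langle z'-z,x'-x\rangle\,ds+O(r^3),\end{aligned}$$

which is (6). □

### 3.3 Null spaces of the generalized Jacobians

**Proposition 3.3** *Every $W\in\partial\Pi(x)$ satisfies $\ker W\subseteq\operatorname{span}N_{\mathcal C}(z)$.*

*Proof* We first show that

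$$W(Jx)=Jz\quad\text{for all }J\in\mathcal K,\qquad\qquad Wd=d\quad\text{whenever }z\pm d\in\mathcal C.\tag{8}$$

Let $x'$ be a point of differentiability near $x$, written as in (4). Differentiating $\Pi(e^{sJ}x')=e^{sJ}z'$ at $s=0$ gives

$$\Pi'(x')(Jx')=Jz'.$$

Next, suppose that $z\pm d\in\mathcal C$, and put $d':=e^Kd$. Since $z+2u\in\mathcal C$ by (4), the midpoints $z+u\pm d/2$ lie in $\mathcal C$. Applying $e^K$ gives $z'\pm d'/2\in\mathcal C$. The normal vector $x'-z'$ is therefore orthogonal to $d'$, and so it is also normal to $\mathcal C$ at $z'+sd'$ for $|s|\le1/2$. Thus $\Pi(x'+sd')=z'+sd'$ for these $s$, and

$$\Pi'(x')d'=d'.$$

As $x'\to x$, we have $z'\to z$ and $d'\to d$. Taking limits and convex combinations in the last two displays proves (8).

Now let $Wh=0$. Since $W$ is self-adjoint, (8) shows that $h\perp\mathcal Kz$ and that

$$h\perp d\quad\text{whenever }z\pm d\in\mathcal C.\tag{9}$$

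Both (9) and the desired conclusion $h\in\operatorname{span}N_{\mathcal C}(z)$ are unaffected when $(z,h)$ is replaced by $(Rz,Rh)$ with $R\in\mathcal G$. By Proposition 2.2, we may therefore assume that $z,h\in\mathcal D$.

Form the tangent and normal cones of $\mathcal P$ within $\mathcal D$. Since $\mathcal P$ is a polyhedron, each $d\in\operatorname{lin}T_{\mathcal P}(z)$ satisfies $z\pm sd\in\mathcal P$ for small $s>0$. Hence (9) gives $h\in\operatorname{span}N_{\mathcal P}(z)$. Finally, $N_{\mathcal P}(z)\subseteq N_{\mathcal C}(z)$, because for $\nu\in N_{\mathcal P}(z)$ we have $\Pi(z+\nu)=\Pi_{\mathcal P}(z+\nu)=z$ by (3). □

## 4 The semismooth Newton-CG method for the inner problems

Define $My:=(\mathcal A^*y,By)$ and

$$x(y):=(Z^k+\lambda A_0,\ w^k+\lambda b)-\lambda My.$$

The inner problem is to maximize over $\Re^p$ the concave function

$$\theta(y):=\frac{\|Z^k\|^2+\|w^k\|^2}{2\lambda}-\frac1\lambda\psi(x(y)),\qquad\text{with}\quad\nabla\theta(y)=M^*\Pi(x(y)).\tag{10}$$

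This is the function $\theta_k$ of [2, Eq. (22)], since $\|w\|^2-\|w-\Pi_{\mathcal Q^*}(w)\|^2=\|\Pi_{\mathcal Q^*}(w)\|^2$.

The map $\Pi$ acts separately on the two components of $\mathcal E$. Thus $\partial\Pi(Y,w)$ consists of the block diagonal maps with blocks in $\partial\Pi_{\mathcal B}(Y)$ and $\partial\Pi_{\mathcal Q^*}(w)$. The generalized Hessian used in [2] is therefore

$$\hat\partial^2\theta(y)=\{-\lambda M^*WM\mid W\in\partial\Pi(x(y))\}.$$

### 4.1 Constraint nondegeneracy

The constraint nondegeneracy condition for (2) at $z=(Z,w)\in\mathcal C$ is [2, Eq. (41)]

$$\mathcal A\operatorname{lin}T_{\mathcal B}(Z)+B^T\operatorname{lin}T_{\mathcal Q^*}(w)=\Re^p.\tag{11}$$

The left side equals $M^*\operatorname{lin}T_{\mathcal C}(z)$. Taking orthogonal complements, we see that (11) is equivalent to

$$Mh\in\operatorname{span}N_{\mathcal C}(z)\ \Longrightarrow\ h=0.\tag{12}$$

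**Proposition 4.1** *Suppose that (11) holds at $z=\Pi(x)$. Then there is $\mu>0$ such that $\lambda M^*WM\succeq\mu I$ for all $x'$ near $x$ and all $W\in\partial\Pi(x')$.*

*Proof* Suppose not. Since $\partial\Pi$ is bounded and has a closed graph, a subsequential limit gives a unit vector $h$ and $W\in\partial\Pi(x)$ with $\langle Mh,WMh\rangle=0$. As $W\succeq0$, we get $WMh=0$. Proposition 3.3 and (12) then force $h=0$, a contradiction. □

### 4.2 The algorithm and its convergence

The following is Algorithm 4.1 of [2], with the sign of the linear system reversed so that its matrix is positive definite.

> **Algorithm 4.1** Choose $\varsigma\in(0,\frac12)$, $\delta_1,\delta_2,\bar\eta,\rho\in(0,1)$, $\tau\in(0,1]$ and $y^0\in\Re^p$. For $j=0,1,\dots$, as long as $g^j:=\nabla\theta(y^j)\ne0$:
>
> **Step 1.** Select any $\mathcal V_j\in\hat\partial^2\theta(y^j)$. Put $\epsilon_j:=\delta_1\min\{\delta_2,\|g^j\|\}$ and $H_j:=\epsilon_jI-\mathcal V_j$. Run the preconditioned conjugate gradient (PCG) method on $H_jd=g^j$ to obtain $d^j$ with
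> $$\|H_jd^j-g^j\|\le\min\{\bar\eta,\|g^j\|^{1+\tau}\}.\tag{13}$$
>
> **Step 2.** Let $\alpha_j$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which
> $$\theta(y^j+\alpha d^j)-\theta(y^j)\ge\varsigma\alpha\langle g^j,d^j\rangle,\tag{14}$$
> and put $y^{j+1}:=y^j+\alpha_jd^j$.

PCG starts from zero, as in the analysis [20] on which [2] relies. The preconditioner may be any symmetric positive definite matrix and may vary with $j$. We need two standard properties of PCG [17]. It solves the system in finitely many steps, so (13) can be met. Also, each iterate lies in a Krylov subspace to which its residual is orthogonal, so

$$\langle g^j,d^j\rangle=\langle d^j,H_jd^j\rangle.\tag{15}$$

Put $L:=1+\lambda\|M\|^2$. Then $\nabla\theta$ is $L$-Lipschitz and $\epsilon_jI\preceq H_j\preceq LI$. In the proofs we drop the index $j$ from $y^j$, $g^j$, $d^j$, $H_j$ and $\epsilon_j$.

**Theorem 4.1** *Algorithm 4.1 is well defined. If it generates an infinite sequence, then every accumulation point $\hat y$ satisfies $\nabla\theta(\hat y)=0$ and hence maximizes $\theta$.*

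*Proof* The minimum in (13) is at most the weighted geometric mean $\bar\eta^{\tau/(1+\tau)}\|g\|$ of its two entries. Thus $\|Hd\|\ge\kappa\|g\|$, where $\kappa:=1-\bar\eta^{\tau/(1+\tau)}>0$. By (15),

$$\langle g,d\rangle\ge\epsilon\|d\|^2,\qquad\langle g,d\rangle\ge\|Hd\|^2/L\ge\kappa^2\|g\|^2/L.$$

For $0<\alpha\le\epsilon/L$, it follows that

$$\theta(y+\alpha d)-\theta(y)\ge\alpha\langle g,d\rangle-\tfrac L2\alpha^2\|d\|^2\ge\tfrac\alpha2\langle g,d\rangle.$$

So the line search stops with $\alpha_j\ge\rho\epsilon_j/L$, and

$$\theta(y^{j+1})-\theta(y^j)\ge\frac{\varsigma\rho\kappa^2\delta_1}{L^2}\min\{\delta_2,\|g^j\|\}\,\|g^j\|^2.$$

If $\hat y$ is an accumulation point, the increasing sequence $\theta(y^j)$ converges to $\theta(\hat y)$. Its increments then tend to zero, so $g^j\to0$ and $\nabla\theta(\hat y)=0$. □

We can now prove the main theorem.

**Theorem 4.2** ([2, Theorem 4.2]) *Let $\hat y$ be an accumulation point of an infinite sequence $\{y^j\}$ generated by Algorithm 4.1. Suppose that the nondegeneracy condition (11) holds at $(\hat Z,\hat w):=\Pi(x(\hat y))$. Then $y^j\to\hat y$, and*

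$$\|y^{j+1}-\hat y\|=O\big(\|y^j-\hat y\|^{1+\tau}\big).$$

*Proof* By Theorem 4.1, $\nabla\theta(\hat y)=0$. Consider any iterate $y=y^j$ close to $\hat y$, and put $e:=y-\hat y$ and $t:=\|e\|$. All constants below are independent of $j$.

We apply Section 3 with $x=x(\hat y)$ and $x'=x(y)$. Then

$$x'-x=-\lambda Me,\qquad M^*z=0,\qquad M^*z'=g,\qquad\epsilon\le\|g\|\le Lt.$$

Also, $H=\epsilon I+\lambda M^*WM$ for some $W\in\partial\Pi(x')$, and $H\succeq\mu I$ by Proposition 4.1.

Applying $M^*$ to (5) gives $g=-He+O(t^2)$. Together with (13), this yields

$$e+d=H^{-1}\big[(He+g)+(Hd-g)\big]=O(t^{1+\tau}).\tag{16}$$

We next show that the unit step is accepted. From $g=-He+O(t^2)$ and (16),

$$\langle g,d\rangle=\langle e,He\rangle+O(t^{2+\tau}).$$

From (6) and (10),

$$\theta(\hat y)-\theta(y)=-\tfrac12\langle g,e\rangle+O(t^3)=\tfrac12\langle e,He\rangle+O(t^3).$$

Since $\nabla\theta(\hat y)=0$, we also have $|\theta(y+d)-\theta(\hat y)|\le\frac L2\|e+d\|^2=O(t^{2+2\tau})$. These three estimates give

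$$\theta(y+d)-\theta(y)-\varsigma\langle g,d\rangle=\big(\tfrac12-\varsigma\big)\langle e,He\rangle+O(t^{2+\tau}).$$

As $\varsigma<\frac12$ and $\langle e,He\rangle\ge\mu t^2$, the right side is nonnegative for small $t$. Hence $\alpha_j=1$.

By (16), there are therefore a constant $c$ and a ball centered at $\hat y$ such that, whenever $y^j$ lies in this ball,

$$\|y^{j+1}-\hat y\|\le c\,\|y^j-\hat y\|^{1+\tau}\le\tfrac12\|y^j-\hat y\|.$$

Some iterate lies in the ball, because $\hat y$ is an accumulation point. All later iterates then lie in it, and both assertions follow. □

*Remark 4.1* The statements in [2] also assume the Slater condition for (2). The proofs above do not need it. The zero start of PCG enters only through (15), in the proof of Theorem 4.1. Once $(\hat Z,\hat w)$ is known to be feasible for (2), which is the same as $\nabla\theta(\hat y)=0$, the proof of Theorem 4.2 applies to arbitrary directions satisfying (13).

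## 5 Conclusion

We have proved the superlinear convergence theorem of [2] under its nondegeneracy hypothesis, for every choice of generalized Hessians and every $\tau\in(0,1]$, including the quadratic case $\tau=1$. The explicit Jacobian formulas of [2] remain useful for implementing the method, but its convergence proof can do without them.

The only properties of $\mathcal B$ that we used are that it is nonempty, closed, convex and orthogonally invariant, and that its diagonal matrices form a polyhedron. The same proof therefore applies to the function (10) when $\mathcal B$ is the unit ball of a Ky Fan norm or of its dual norm.

## References

1. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
2. Chen, C., Liu, Y.-J., Sun, D.F., Toh, K.-C.: A semismooth Newton-CG based dual PPA for matrix spectral norm approximation problems. Math. Program. **155**, 435–470 (2016)
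3. Chen, R., Ma, J., Sun, D.F.: On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977 (2025)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis, 2nd edn. SIAM, Philadelphia (1990)
5. Ding, C.: An introduction to a class of matrix optimization problems. Ph.D. thesis, National University of Singapore (2012)
6. Ding, C., Sun, D.F., Sun, J., Toh, K.-C.: Spectral operators of matrices. Math. Program. **168**, 509–531 (2018)
7. Ding, C., Sun, D.F., Sun, J., Toh, K.-C.: Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian. SIAM J. Optim. **30**, 630–659 (2020). arXiv:1810.09856
8. Drusvyatskiy, D., Kempton, C.: Variational analysis of spectral functions simplified. arXiv:1506.05170 (2015)
9. Duistermaat, J.J., Kolk, J.A.C.: Lie Groups. Springer, Berlin (2000)
10. Eckart, C., Young, G.: A principal axis transformation for non-Hermitian matrices. Bull. Am. Math. Soc. **45**, 118–121 (1939)
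11. Facchinei, F.: Minimization of SC$^1$ functions and the Maratos effect. Oper. Res. Lett. **17**, 131–137 (1995)
12. Lewis, A.S., Sendov, H.S.: Nonsmooth analysis of singular values. I: Theory. Set-Valued Anal. **13**, 213–241 (2005)
13. Meng, F.W., Sun, D.F., Zhao, G.Y.: Semismoothness of solutions to generalized equations and the Moreau–Yosida regularization. Math. Program. **104**, 561–581 (2005)
14. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
15. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)
16. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
17. Saad, Y.: Iterative Methods for Sparse Linear Systems, 2nd edn. SIAM, Philadelphia (2003)
18. Sun, D.F., Sun, J.: Semismooth matrix-valued functions. Math. Oper. Res. **27**, 150–169 (2002)
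19. Wang, C., Tang, P.: An augmented Lagrangian method for strongly regular minimizers in a class of convex composite optimization problems. arXiv:2507.12040 (2025)
20. Zhao, X.-Y., Sun, D.F., Toh, K.-C.: A Newton-CG augmented Lagrangian method for semidefinite programming. SIAM J. Optim. **20**, 1737–1765 (2010)
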